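# Worst-Case Bayes and MDL: Exact Limiting Risk and Safe Learning Rates under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald and Langford showed that Bayesian inference and two-part minimum description length (MDL) can be inconsistent in misspecified binary classification, and asked what happens in regression. We answer this question by determining the worst-case limiting risk over all priors, for general losses and for each data distribution separately. The formula uses a conditional Cramér rate function and is exact at all but countably many learning rates. It yields a sharp threshold for consistency. In Gaussian-likelihood regression with unknown variance, the threshold is the smallest ratio between the rate–distortion function of the noise and that of Gaussian noise of equal variance. Below it, every prior supporting the regression function is consistent. Above it, the limiting risk can be arbitrarily large. Standard Bayes lies above the threshold unless the noise is exactly homoskedastic Gaussian. We also obtain the exact worst-case error in multiclass classification.

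## 1. Introduction

Bayesian inference and MDL balance the prior weight of a predictor against its fit to the data. Once a nuisance parameter such as the noise level is integrated out, the posterior and the two-part MDL estimator usually take the form

$$
\pi_n(dh)\propto e^{-n\eta\,\Phi_n(\hat L_n(h))}\,\pi(dh),
\qquad
\hat h_n\in\arg\min_h\big\{-\log\pi(h)+n\eta\,\Phi_n(\hat L_n(h))\big\}.
\tag{1}
$$

Here $\pi$ is the prior, $\hat L_n$ is the empirical loss, and $\Phi_n$ converts loss into code length per example. The learning rate $\eta$ equals one for the standard methods.

These methods can fail when the noise model is wrong, even if the best predictor has positive prior mass. Grünwald and Langford (2007) proved this for binary classification. They asked whether it also happens in regression, where they expected a milder effect, and whether it happens for more natural priors. A classification example can be recast with binary responses, but this does not say which regression problems are affected, or how badly. Grünwald and van Ommen (2017) found the failure experimentally in heteroskedastic linear regression.

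Two kinds of theory are available. The central condition guarantees that a small enough learning rate is safe (van Erven et al., 2015; Grünwald and Mehta, 2020). In binary classification, the exact limiting error is known after maximizing over both the prior and the data distribution (Zhu and Srebro, 2025; Zhu, Ohannessian and Srebro, 2026).

> Neither kind of result determines, for a given data distribution, which learning rates are safe or how much the others can lose.

### 1.1 Our Contribution

Theorem 4.3 gives the worst-case limiting risk of both rules in (1) for a given distribution and a general loss. Theorem 5.1 identifies the critical learning rate. For Gaussian-likelihood regression with an inverse-gamma prior on the variance, Theorem 6.1 shows that it is

$$
\eta^\star=\inf_{0<D<\sigma^2}\frac{R(D)}{\tfrac12\log(\sigma^2/D)},
\tag{2}
$$

where $\sigma^2$ is the noise variance and $R$ is the rate–distortion function of $Y$ given $X$.

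Thus inconsistency does occur in regression, and it can be more severe than in classification. Moreover, one hierarchical histogram prior, fixed in advance, exhibits it for every non-Gaussian noise (Corollary 6.3). Corollary 7.1 treats $K$ classes and contains the Zhu–Srebro formula as the case $K=2$. All proofs are in the appendix.

## 2. Preliminaries

The examples $(X_i,Y_i)$ are i.i.d. from a distribution $P$ on a product of standard Borel spaces. Actions lie in a compact metric space $\mathcal A$. The loss $\ell(a,y)\in[0,\infty]$ is continuous in $a$ and measurable in $y$. A predictor $h$ has risk $L(h)=\mathbb E\,\ell(h(X),Y)$ and empirical loss $\hat L_n(h)$. We write $h^\star$ for an optimal predictor and $L^\star$ for its risk. Logarithms are natural.

**Assumption 1.** The law $P_X$ of $X$ has no atoms, and one of the following holds.

- **(B)** $\mathbb E\max_a\ell(a,Y)<\infty$.
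- **(R)** $\mathcal A=[-\infty,\infty]$, $\ell(a,y)=(y-a)^2$ and $\mathbb EY^2<\infty$.

Case (B) includes classification and regression with bounded predictions. Case (R) is unrestricted regression, with the points $\pm\infty$ added for compactness. The absence of atoms is used only to construct unfavorable priors.

**Assumption 2.** Each $\Phi_n$ is nondecreasing on $[0,\infty]$ and finite on $[0,\infty)$. On $[0,\infty)$, these functions converge pointwise to a finite continuous function $\Phi$. We set $\Phi(\infty)=\sup\Phi$.

For example, $\Phi_n(D)=D$ gives the Gibbs posterior. A Gaussian likelihood with a prior on the variance gives $\Phi(D)=\inf_v\{\frac12\log v+D/(2v)\}$, where $v$ ranges over the support of that prior. This satisfies Assumption 2 when the support is bounded away from zero. Section 6 treats the inverse-gamma prior separately.

A prior is a probability distribution on a jointly measurable family of predictors. Statements about $\hat h_n$ refer to countable priors. We denote by $L_\pi$ the essential infimum of $L(h)$ under $\pi$, and by $M_n$ the unnormalized posterior:

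$$
M_n(C)=\int_C e^{-n\eta\Phi_n(\hat L_n(h))}\,\pi(dh).
$$

## 3. The Conditional Rate Function

Predictors that oscillate on ever finer scales behave, in the limit, like randomized predictors. Let $\mathcal K$ be the set of Markov kernels $q(da\mid x)$, modulo $P_X$-null sets, and let $L(q)=\mathbb E\int\ell(a,Y)\,q(da\mid X)$. We identify a predictor $h$ with the kernel $\delta_{h(x)}$.

A *test function* $e(x,a)$ is measurable in $x$, continuous in $a$, and satisfies $\mathbb E\max_a|e(X,a)|<\infty$. Give $\mathcal K$ the weakest topology in which every map

$$
q\mapsto e(q)=\mathbb E\int e(X,a)\,q(da\mid X)
$$

is continuous. This is the space of Young measures, and it is compact and metrizable (Warga, 1972, Chapter IV). In case (B), $L$ is continuous on $\mathcal K$.

**Definition 3.1 (Conditional rate function).** For $q\in\mathcal K$, $\beta>0$ and $0\le D<\infty$, let

$$
m_{q,\beta}(x,y)=\int e^{-\beta\ell(a,y)}q(da\mid x),\qquad
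\Lambda_q(\beta)=-\mathbb E\log m_{q,\beta}(X,Y),
$$

$$
I_q(D)=\sup_{\beta>0}\{\Lambda_q(\beta)-\beta D\},\qquad I_q(\infty)=0 .
$$

In the ordinary Cramér rate function, the expectation over the data is inside the logarithm. Here it is outside. Thus $I_q(D)$ measures how rarely a predictor resembling $q$ reaches empirical loss $D$ on a *typical* sample.

A *channel* $W$ draws an action $A$ given $(X,Y)$. Its distortion is $\mathbb E\,\ell(A,Y)$, and its cost relative to $q$ is $K(W\|q)=\mathbb E\,\mathrm{KL}\big(W(\cdot\mid X,Y)\,\|\,q(\cdot\mid X)\big)$.

**Definition 3.2 (Rate–distortion function).** $R(D)$ is the infimum of the conditional mutual information $\mathrm{MI}(A;Y\mid X)$ over channels of distortion at most $D$.

**Proposition 3.3.**

1. $I_q(D)$ is nonnegative and lower semicontinuous in $(q,D)$. It vanishes exactly when $D\ge L(q)$. The risk $L$ is lower semicontinuous.
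2. Every channel of distortion at most $D$ has $K(W\|q)\ge I_q(D)$. If $D$ and $I_q(D)$ are finite and $\varepsilon>0$, some channel has distortion at most $D+\varepsilon$ and cost at most $I_q(D)+\varepsilon$.
3. $R(D+)\le\min_q I_q(D)\le R(D)$ for finite $D$.
4. $I_{(1-t)q+tq'}(D)\le I_q(D)-\log(1-t)$ for $0\le t<1$.

## 4. The Conditional Rate Function Determines the Limiting Risk

> **Open Question 1.** For a given loss and data distribution, how large can the limiting risk of Bayes and MDL be?

The answer involves the total cost of fitting the sample with predictors that resemble $q$:

$$
F_\eta(q)=\min_{D\in[0,\infty]}\{\eta\Phi(D)+I_q(D)\}.
$$

By Proposition 3.3 and compactness, the minimum is attained and $F_\eta$ is lower semicontinuous. A deterministic predictor has $\Lambda_h(\beta)=\beta L(h)$, so $F_\eta(h)=\eta\Phi(L(h))$. A randomized predictor can have a smaller cost despite a larger risk.

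### 4.1 A Bound for Every Prior

**Theorem 4.1.** For every prior and every closed $C\subseteq\mathcal K$, almost surely,

$$
\limsup_{n}\tfrac1n\log M_n(C)\le-\min_{q\in C}F_\eta(q).
$$

### 4.2 Histogram Priors Attain the Bound

Fix refining finite partitions $\mathcal P_m$ of the input space that generate its Borel sets and satisfy

$$
\sum_{B\in\mathcal P_m}P_X(B)^2=O(1/m).
\tag{3}
$$

Since $P_X$ has no atoms, a subsequence of any refining generating sequence has this property. Dyadic cubes have it for every bounded density on $[0,1]^p$. Fix also a countable dense set $\mathcal A_0\subseteq\mathcal A$, taking the rationals in case (R).

Call a kernel *simple* if it is constant on the cells of some $\mathcal P_j$ and puts rational weights on finitely many points of $\mathcal A_0$. Such a kernel $q$ defines a prior $\pi_q$: draw a level $m\ge j$ with probability proportional to $m^{-2}$, then draw the value on each cell of $\mathcal P_m$ independently from $q$. The *histogram prior* $\pi_H$ is any fixed mixture, with positive weights, of these countably many priors. It gives positive mass to every $\mathcal A_0$-valued step function, so $L_{\pi_H}=L^\star$.

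**Theorem 4.2.** Let $U\subseteq\mathcal K$ be open, $q\in U$, $0<D<\infty$, and $r>\eta\Phi(D)+I_q(D)$.

1. Under $\pi_H$, almost surely $M_n(U)\ge e^{-nr}$ for all large $n$.
2. There is a countable prior $\mu$ on step functions in $U$ such that, almost surely for all large $n$,
$$\max_h\mu(h)e^{-n\eta\Phi_n(\hat L_n(h))}\ge e^{-nr}.$$
If $q$ is simple, these step functions take values in its support.

This theorem needs Assumption 2 only on $(0,\infty)$.

### 4.3 The Exact Worst Case

**Theorem 4.3.** Assume case (B). Let $L_0\ge L^\star$ satisfy $\Phi(D)>\Phi(L_0)$ for all $D>L_0$, and define

$$
\mathcal W(\eta)=\max\{L(q):F_\eta(q)\le\eta\Phi(L_0)\}.
$$

1. For every prior with $L_\pi\le L_0$, both $\limsup_n L(\hat h_n)$ and $\limsup_n\int L\,d\pi_n$ are almost surely at most $\mathcal W(\eta)$.
2. Let $h_0$ have risk $L_0$, let $0<\eta'<\eta$, and let $w<\mathcal W(\eta')$. There is a countable prior with $\pi(h_0)\ge\frac12$ for which, at learning rate $\eta$, both lower limits are almost surely at least $w$.

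The function $\mathcal W$ is nondecreasing, so it has at most countably many jumps.

> Away from its jumps, $\mathcal W(\eta)$ is exactly the worst-case limiting risk of MDL and of a posterior draw.

## 5. The Safe Learning Rate

> **Open Question 2.** Which learning rates give consistency for every prior that supports an optimal predictor?

With $\inf\emptyset=\infty$, define

$$
\eta^\star=\inf_{D:\ \Phi(D)<\Phi(L^\star)}\ \frac{R(D)}{\Phi(L^\star)-\Phi(D)} .
\tag{4}
$$

The numerator is the information needed to fit the noise down to loss $D$. The denominator is the code length saved by doing so.

**Theorem 5.1.** Suppose that $\Phi(D)>\Phi(L^\star)$ for all $D>L^\star$. The following hold almost surely.

1. Let $\eta<\eta^\star$ and $L_\pi=L^\star$. For every open $U\supseteq\{q:L(q)=L^\star\}$, we have $\pi_n(U)\to1$, and $\hat h_n\in U$ eventually. In case (B), both risks converge to $L^\star$.
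2. Let $\eta>\eta^\star$, and suppose that some predictor is suboptimal. For some countable prior with $\pi(h^\star)\ge\frac12$, both $\liminf_nL(\hat h_n)$ and $\liminf_n\int L\,d\pi_n$ exceed $L^\star$.
3. Let $\eta>\eta^\star$. Under $\pi_H$, the posterior mass of some neighborhood of $h^\star$ tends to zero exponentially fast.

## 6. Regression

> **Open Question 3 (Grünwald and Langford, 2007).** Are Bayes and MDL inconsistent in misspecified regression, and is the effect milder than in classification?

Assume case (R). Write $f^\star(x)=\mathbb E[Y\mid X=x]$, $\xi=Y-f^\star(X)$ and $\sigma^2=\mathbb E\xi^2>0$. Use the likelihood $N(h(x),v)$ raised to the power $\eta$, with an independent inverse-gamma$(\alpha,b)$ prior on $v$. Integrating out $v$ gives (1) with

$$
\Phi_n(D)=\Big(\frac12+\frac{\alpha}{\eta n}\Big)\log\Big(D+\frac{2b}{\eta n}\Big).
$$

The limit $\Phi(D)=\frac12\log D$ is unbounded below, so near-interpolating predictors require an additional argument.

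**Theorem 6.1.** Let $\eta^\star$ be given by (2).

1. Let $\eta<\eta^\star$ and $L_\pi=\sigma^2$. Almost surely, the distance $\mathbb E\min\{1,|h(X)-f^\star(X)|\}$ tends to zero in posterior probability, and tends to zero for $h=\hat h_n$. If the predictors are uniformly bounded, the risks of MDL, of a posterior draw and of the posterior mean converge to $\sigma^2$.
2. Let $\eta>\eta^\star$ and $M>0$. There is a countable prior with $\pi(f^\star)\ge\frac12$ for which all three risks almost surely have lower limit at least $M$.

**Proposition 6.2.**

1. Unless $\xi$ is Gaussian and independent of $X$, we have $R(D)<\frac12\log(\sigma^2/D)$ for every $D\in(0,\sigma^2)$. In particular, $\eta^\star<1$.
2. If $\xi$ given $X$ is $N(0,s(X))$, then $\eta^\star=\mathbb Es(X)/\operatorname{ess\,sup}s(X)$.
3. If $\eta^\star>0$, then $\mathbb Ee^{u\xi}\le e^{u^2\sigma^2/(2\eta^\star)}$ for all real $u$. Hence $\eta^\star=0$ for Laplace or Student noise. Also, $\eta^\star=0$ if $\xi$ takes finitely many values.

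Suppose that the noise vanishes on half of the inputs and is Gaussian with constant variance on the rest, as in the experiments of Grünwald and van Ommen. Then $\eta^\star=\frac12$. The central condition for the family indexed by $(h,v)$ does not give this result. It requires the $\eta$-th power of every likelihood ratio against $(f^\star,\sigma^2)$ to have mean at most one. For $(f^\star,v)$ that mean is at least $\frac12(\sigma^2/v)^{\eta/2}$, which is unbounded for every $\eta>0$.

The failure of standard Bayes needs neither a prior tailored to $P$ nor variances near zero.

**Corollary 6.3.** Let $X$ have a bounded density on $[0,1]^p$. Use $\eta=1$, the dyadic histogram prior $\pi_H$, and any variance prior whose support is bounded away from zero and contains a point below $\sigma^2$. Unless $\xi$ is Gaussian and independent of $X$, there is $\varepsilon>0$ such that $\pi_n\{L\le\sigma^2+\varepsilon\}\to0$ almost surely.

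Bounding the predictions does not make the worst case mild either.

**Corollary 6.4.** Let $Y$ be uniform on $\{-\sigma,\sigma\}$ and independent of $X$, with rational $\sigma\in(0,1)$. Use the inverse-gamma variance prior and any $\eta>0$. There are priors on $[-1,1]$-valued predictors, with $\pi(f^\star)\ge\frac12$, whose three limiting risks come arbitrarily close to $1+\sigma^2$, the largest possible risk.

> Any departure from homoskedastic Gaussian noise lets some prior drive the limiting risk of standard Bayes and MDL arbitrarily high.

## 7. Multiclass Classification

Consider $K$ labels and the zero-one loss. Encoding the positions and values of the errors costs, per example,

$$
\Phi_K(D)=H(D)+D\log(K-1),\qquad 0\le D\le1-1/K,
$$

where $H$ is the binary entropy. We extend $\Phi_K$ by the constant $\log K$ and write $\mathrm{kl}$ for the binary relative entropy.

**Corollary 7.1.** Let $\Phi=\Phi_K$ and $0<L_0<1-1/K$. For every $\eta>0$, the supremum of the limiting error of either rule in (1), over all $P$ and all priors with $L_\pi\le L_0$, is

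$$
\mathcal W_K=\max\Big\{u\in[L_0,1]:\min_{0\le D\le L_0}\big[\eta\Phi_K(D)+\mathrm{kl}(D\|u)\big]\le\eta\Phi_K(L_0)\Big\}.
$$

For $\eta\ge1$ this equals $1-e^{-\eta\Phi_K(L_0)}$.

At $\eta=1$ and $L_0=0.1$, the value is about $0.28$ for two classes and $0.64$ for a thousand. It tends to one as $K$ grows.

## 8. Related Work

Classical results on misspecified posteriors restrict the size of the model or the tails of the prior (Berk, 1966; Kleijn and van der Vaart, 2006; Shalizi, 2009). Tempering removes such restrictions in well-specified models (Barron and Cover, 1991; Zhang, 2006) and under the central condition (van Erven et al., 2015; Grünwald and Mehta, 2020). Grünwald and van Ommen (2017) explain the failure by mixtures that predict better than every single model. The cost $F_\eta$ makes their explanation exact.

The closest results are those of Zhu and Srebro (2025) and Zhu, Ohannessian and Srebro (2026). They also give finite-sample bounds and treat learning rates that vary with $n$, which we do not.

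Several ingredients of the proofs are known.

- Charging each model through its own Cramér rate function in a union bound is the device of the PAC-Chernoff bound of Masegosa and Ortega (2025). Theorem 4.1 applies it with a conditional rate function to neighborhoods in $\mathcal K$.
- The function $I_q$, and the tilting and codebook arguments, come from lossy coding with mismatched codebooks (Yang and Kieffer, 1998; Dembo and Kontoyiannis, 2002).
- Inequality (7) below is the optimality condition of rate–distortion theory (Csiszár, 1974).
- Fine histograms drive the inconsistency examples of Diaconis and Freedman (1993) and of Barron, Schervish and Wasserman (1999).

## 9. Conclusions and Limitations

A conditional rate function determines the worst-case limiting risk of Bayes and MDL for each data distribution. Minimizing it over kernels gives the rate–distortion function, and with it a sharp threshold for the learning rate. In regression, standard Bayes exceeds this threshold under every misspecification of the noise.

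### 9.1 Discussion of Limitations

The results are asymptotic. They do not decide what happens at $\eta=\eta^\star$, and they only bracket the worst case at jumps of $\mathcal W$. For the posterior mean we obtain the threshold, but no analogue of $\mathcal W$, and Corollary 6.3 does not cover it. Our unfavorable priors give subexponentially small weight to resolutions that separate the sample points, and priors with lighter tails can be consistent above $\eta^\star$. We do not analyze the particular linear models used by Grünwald and van Ommen.

## Appendix A. Theorems and Proofs

### A.1 The Conditional Rate Function (Section 3)

**Proof of Proposition 3.3.** (1) We have

$$
\Lambda_q(\beta)=\sup_g\mathbb E[\log g+1-g\,m_{q,\beta}],
$$

where $g(x,y)\ge1$ ranges over bounded measurable functions. Indeed, $\log u\le u-1$ gives one inequality, and $g=\min\{j,1/m_{q,\beta}\}$ with $j\to\infty$ gives the other.

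For bounded $g$, the map $q\mapsto\mathbb E[g\,m_{q,\beta}]$ is continuous, since it comes from the test function $\mathbb E[g\,e^{-\beta\ell(a,Y)}\mid X=x]$. Hence $\Lambda$ and $I$ are lower semicontinuous. Nonnegativity of $I$ follows from $\Lambda\ge0$ by letting $\beta\downarrow0$.

By monotone convergence, $\Lambda_q(\beta)/\beta\uparrow L(q)$ as $\beta\downarrow0$. So $L$ is lower semicontinuous, and $I_q(D)=0$ exactly when $L(q)\le D$.

(2) The Gibbs variational inequality gives $\Lambda_q(\beta)\le K(W\|q)+\beta\,\mathbb E\,\ell(A,Y)$, which proves the first claim. If $\Lambda_q(\beta)<\infty$, equality holds for the channel $W_\beta\propto e^{-\beta\ell}q$. Writing $d(\beta)$ for its distortion,

$$
\Lambda_q(\beta)=K(W_\beta\|q)+\beta d(\beta).
\tag{5}
$$

Suppose that $I=I_q(D)<\infty$. Then $\Lambda_q(\beta)\le I+\beta D$, so $d(\beta)\le D+I/\beta$. For each $(x,y)$ the tilted mean loss is continuous and nonincreasing in $\beta$. Thus $d$ is continuous by dominated convergence.

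If $d(\beta)=D+\varepsilon$ for some $\beta$, then (5) gives $K(W_\beta\|q)\le I$. Otherwise $d<D+\varepsilon$ everywhere, since this holds for large $\beta$. A small $\beta$ then gives $K(W_\beta\|q)\le I+\beta D\le I+\varepsilon$.

(3) We have $K(W\|q)\ge\mathrm{MI}(A;Y\mid X)$, with equality when $q$ is the law of $A$ given $X$. Apply (2).

(4) Use $m_{(1-t)q+tq',\beta}\ge(1-t)m_{q,\beta}$. ∎

Equation (5) also shows that, for every $q$ and $\beta$,

$$
\Lambda_q(\beta)\ge\inf_{D\ge0}\{R(D)+\beta D\}.
\tag{6}
$$

### A.2 The Limiting Risk (Section 4)

**Proof of Theorem 4.1.** Fix a real $r<\min_CF_\eta$. For each $(q,D)\in C\times[0,\infty]$ we find an open neighborhood $V\times J$ such that, almost surely for large $n$,

$$
M_n\{h\in V:\hat L_n(h)\in J\}\le e^{-nr}.
$$

Finitely many such neighborhoods cover $C\times[0,\infty]$, and the theorem follows.

If $D=\infty$, then $\eta\Phi(\infty)>r$. Take $V=\mathcal K$ and $J=(D_1,\infty]$ with $\eta\Phi(D_1)>r$.

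If $D<\infty$, then $\eta\Phi(D)+I_q(D)>r$. By monotone convergence and continuity, there are $\beta,\varepsilon>0$ and a relatively open interval $J\ni D$, with endpoints $D_1<D_2$, such that

$$
\eta\Phi(D_1)-\beta D_2-\mathbb E\log(m_{q,\beta}+\varepsilon)>r.
$$

Let $V=\{q':\mathbb E[m_{q',\beta}/(m_{q,\beta}+\varepsilon)]<1\}$. This set is open and contains $q$. By independence and Fubini's theorem,

$$
G_n=\int_V\prod_{i=1}^n\frac{e^{-\beta\ell(h(X_i),Y_i)}}{m_{q,\beta}(X_i,Y_i)+\varepsilon}\,\pi(dh)
$$

has mean at most one. By Markov's inequality and Borel–Cantelli, $G_n\le n^2$ eventually. The mass to be bounded is at most

$$
G_n\exp\Big(-n\eta\Phi_n(D_1)+n\beta D_2+\sum_{i=1}^n\log\big(m_{q,\beta}(X_i,Y_i)+\varepsilon\big)\Big).
$$

The strong law of large numbers completes the proof. ∎

**Lemma A.1.** Let $U$ be open and $q\in U$. If $D$ and $I_q(D)$ are finite and $\varepsilon>0$, some simple $q'\in U$ has $I_{q'}(D+\varepsilon)\le I_q(D)+\varepsilon$.

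*Proof.* Take a channel $W$ from Proposition 3.3(2), with tolerance $\varepsilon/2$. We make three approximations.

First, choose Borel maps $\tau_j:\mathcal A\to\mathcal A_0$ of finite range with $\tau_j(a)\to a$, and with $|\tau_j(a)|\le|a|$ in case (R). Push $q$ and $W$ forward by $\tau_j$. The cost does not increase, by data processing. The kernel and the distortion converge by dominated convergence. In case (R) this uses $\mathbb EA^2<\infty$, which holds because the distortion is finite.

Second, mix the kernel with weight $t$ of the uniform distribution on the range of $\tau_j$. The cost grows by at most $-\log(1-t)$, and all weights are now at least some $c>0$.

Third, approximate these finitely many weight functions in $L^1(P_X)$ by rational step functions that sum to one and are at least $c/2$. The kernel converges in $\mathcal K$. The cost converges because the logarithm is Lipschitz on $[c/2,1]$.

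Fine enough approximations give a simple $q'\in U$ and a channel with distortion at most $D+\varepsilon$ and cost at most $I_q(D)+\varepsilon$. Apply Proposition 3.3(2). ∎

**Lemma A.2.** Let $U$ be open, let $q\in U$ be simple, and let $D$ and $I=I_q(D)$ be finite. For every $\varepsilon>0$, almost surely for large $n$,

$$
\pi_q\{h\in U:\hat L_n(h)\le D+2\varepsilon\}\ge e^{-n(I+3\varepsilon)}.
$$

*Proof.* Take $W$ from Proposition 3.3(2). Let $T_n$ be the set of action sequences with

$$
\sum_{i\le n}\ell(a_i,Y_i)\le n(D+2\varepsilon),\qquad
\sum_{i\le n}\log\frac{W(a_i\mid X_i,Y_i)}{q(a_i\mid X_i)}\le n(I+2\varepsilon).
$$

By the strong law and Fubini's theorem, for almost every data sequence the probability of $T_n$ under $\prod_iW(\cdot\mid X_i,Y_i)$ tends to one. Its probability under $\prod_iq(\cdot\mid X_i)$ is therefore eventually at least $\frac12e^{-n(I+2\varepsilon)}$.

Consider level $m=n^4$, whose prior weight is of order $n^{-8}$. By (3), two sample points share a cell with probability $O(n^{-2})$. So almost surely, for large $n$, the points occupy distinct cells. At this level the values $h(X_i)$ are then independent with laws $q(\cdot\mid X_i)$.

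It remains to show that, given any such values, $h\in U$ with probability at least $\frac12$. The set $U$ contains a neighborhood of $q$ defined by finitely many test functions. Let $e$ be one of them, with envelope $\bar e(x)=\max_a|e(x,a)|$.

Before conditioning, $e(h)$ is a sum of independent contributions of the cells. Its mean is $e(q)$, and its variance is at most $\mathbb E\bar e\cdot\max_B\int_B\bar e\,dP_X$. Every cell has mass $O(n^{-2})$ by (3), so the variance tends to zero. The occupied cells have total mass $O(1/n)$, so prescribing their values changes $e(h)$ by $o(1)$, uniformly. Chebyshev's inequality gives the claim. Multiplying the three probabilities proves the lemma. ∎

**Proof of Theorem 4.2.** Write $I=I_q(D)$, and choose $\varepsilon>0$ with $\eta\Phi(D+3\varepsilon)+I+4\varepsilon<r$. Take $q'$ from Lemma A.1, or $q'=q$ if $q$ is simple. By Lemma A.2, the set

$$
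E_n=\{h\in U:\hat L_n(h)\le D+3\varepsilon\}
$$

eventually has $\pi_{q'}(E_n)\ge e^{-n(I+4\varepsilon)}$. Since $\pi_H$ dominates a positive multiple of $\pi_{q'}$, part 1 follows.

For part 2, draw $h_1,h_2,\dots$ independently from $\pi_{q'}(\cdot\mid U)$, independently of the data. Give $h_j$ mass proportional to $1/(j\log^2(j+1))$. Given the data, for large $n$, the first $\lceil ne^{n(I+4\varepsilon)}\rceil$ predictors all miss $E_n$ with probability at most $e^{-n}$.

By Borel–Cantelli, $E_n$ eventually contains a predictor of mass at least $e^{-n(I+4\varepsilon)-o(n)}$. By Fubini's theorem, some fixed realization of $(h_j)$ has this property for almost every data sequence. This realization defines $\mu$. ∎

**Lemma A.3.**

1. If $L_\pi\le L_0<\infty$, then $\liminf_n\frac1n\log M_n(\mathcal K)\ge-\eta\Phi(L_0)$ almost surely. For a countable prior, the same holds for $\max_hM_n(\{h\})$.
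2. Let $h_0$ have finite risk, let $U\ni q$ be open, and suppose that
$$\eta\Phi(D)+I_q(D)<\eta\Phi(L(h_0))$$
for some $D>0$. There is $\mu$ as in Theorem 4.2(2) such that, under $\pi=\frac12\delta_{h_0}+\frac12\mu$, almost surely $\hat h_n$ is eventually an atom of $\mu$ and the posterior mass of these atoms tends to one.

Under Assumption 2, $D=0$ is also allowed in part 2, since $D$ can be increased slightly.

*Proof.* For part 1, the strong law, Fubini's theorem and Fatou's lemma give

$$
\liminf_n\pi\{\hat L_n\le L_0+2\varepsilon\}\ge\pi\{L\le L_0+\varepsilon\}>0.
$$

Let $\varepsilon\downarrow0$. For a countable prior, use a single atom of risk at most $L_0+\varepsilon$.

For part 2, apply Theorem 4.2 with $r$ strictly between the two sides of the inequality. The weight of $h_0$ is $e^{-n\eta\Phi(L(h_0))+o(n)}$, which is exponentially smaller than $e^{-nr}$. ∎

**Proof of Theorem 4.3.** (1) The set $C=\{L\ge\mathcal W(\eta)+\varepsilon\}$ is compact, so $\min_CF_\eta>\eta\Phi(L_0)$. By Theorem 4.1 and Lemma A.3(1), $\pi_n(C)\to0$, and $\hat h_n\notin C$ eventually. Since $L$ is bounded, both claims follow.

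(2) If $\mathcal W(\eta')\le L_0$, take $\pi=\delta_{h_0}$. Otherwise let $q$ attain $\mathcal W(\eta')$, and choose $D$ with

$$
\Phi(D)+I_q(D)/\eta'\le\Phi(L_0).
$$

Then $D\le L_0<L(q)$, so $I_q(D)>0$. Replacing $\eta'$ by $\eta$ therefore makes the inequality strict. Apply Lemma A.3(2) with $U=\{L>w\}$. ∎

### A.3 The Safe Learning Rate (Section 5)

**Proof of Theorem 5.1.** (1) Suppose that $\eta\Phi(D)+I_q(D)\le\eta\Phi(L^\star)$. If $\Phi(D)<\Phi(L^\star)$, then Proposition 3.3(3) and the continuity of $\Phi$ give

$$
I_q(D)\ge\eta^\star\big(\Phi(L^\star)-\Phi(D)\big),
$$

which contradicts $\eta<\eta^\star$. Hence $\Phi(D)=\Phi(L^\star)$ and $I_q(D)=0$. It follows that $L(q)\le D\le L^\star$.

Thus $\min_{U^c}F_\eta>\eta\Phi(L^\star)$. Apply Theorem 4.1 and Lemma A.3(1). In case (B), take $U=\{L<L^\star+\varepsilon\}$.

(2) By (4) and Proposition 3.3(3), some pair $(q,D)$ has $\eta\Phi(D)+I_q(D)<\eta\Phi(L^\star)$. Mix $q$ with a small weight of a suboptimal predictor. By Proposition 3.3(4), the inequality persists, and now $L(q)>L^\star+\varepsilon$ for some $\varepsilon>0$. Apply Lemma A.3(2) to the open set $\{L>L^\star+\varepsilon\}$.

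(3) For the same pair, Theorem 4.2(1) gives $M_n(\mathcal K)\ge e^{-nr}$ eventually, for some $r<\eta\Phi(L^\star)=F_\eta(h^\star)$. By lower semicontinuity, $h^\star$ has a closed neighborhood $C$ with $\min_CF_\eta>r$. Apply Theorem 4.1. ∎

### A.4 Regression (Section 6)

**Lemma A.4.** In the setting of Theorem 6.1, let $\eta<\eta^\star$. There is $D_0\in(0,\sigma^2)$ such that, for every prior, almost surely

$$
\limsup_n\tfrac1n\log M_n\{\hat L_n\le D_0\}\le-\eta\Phi(\sigma^2)-1 .
$$

*Proof.* Below, $C$ and $c$ are positive constants independent of $\beta$ and $n$. For $\beta\ge2$, let $q_\beta$ minimize $\Lambda_q(\beta)$ over $\mathcal K$. The minimum exists by lower semicontinuity and is at most $\beta\sigma^2$. Put $g_\beta=1/m_{q_\beta,\beta}\ge1$.

Comparing $q_\beta$ with $(1-t)q_\beta+tq$ gives $\mathbb E\log(1-t+t\,g_\beta m_{q,\beta})\le0$. Divide by $t$ and let $t\downarrow0$. The integrands are at least $-2$ for $t\le\frac12$, so Fatou's lemma gives

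$$
\mathbb E[g_\beta\,m_{q,\beta}]\le1\qquad\text{for all }q\in\mathcal K.
\tag{7}
$$

Let $V_\beta=\log g_\beta\ge0$. By (6) and (2),

$$
\mathbb EV_\beta\ge\inf_{D>0}\Big\{\frac{\eta^\star}2\log\frac{\sigma^2}D+\beta D\Big\}\ge\frac{\eta^\star}2\log\beta-C.
$$

For the second moment, let $q_0$ be the standard Cauchy law. Integrating over $|a-y|\le\beta^{-1/2}$ gives $m_{q_0,\beta}\ge c\beta^{-1/2}/(1+Y^2)$. Therefore

$$
V_\beta\le\log_+(g_\beta m_{q_0,\beta})+\tfrac12\log\beta+\log(1+Y^2)+C .
$$

By (7), the first term exceeds $u$ with probability at most $e^{-u}$. Hence $\mathbb EV_\beta^2\le C\log^2\beta$.

Fix $\eta'\in(\eta,\eta^\star)$. For i.i.d. nonnegative variables, the inequality $e^{-u}\le1-u+u^2/2$ and Chernoff's method give

$$
\mathbb P\Big(\sum_{i\le n}V_i\le n(\mathbb EV-t)\Big)\le e^{-nt^2/(2\mathbb EV^2)}.
$$

So for all $\beta$ at least some power of two $\beta_0$,

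$$
\mathbb P\Big(\prod_{i\le n}g_\beta(X_i,Y_i)<\beta^{\eta'n/2}\Big)\le e^{-cn}.
$$

By (7), the variable $\int\prod_ig_\beta(X_i,Y_i)e^{-\beta\ell(h(X_i),Y_i)}\,\pi(dh)$ has mean at most one. It exceeds $n^2$ with probability at most $n^{-2}$. Take a union bound over the $O(\log n)$ powers of two in $[\beta_0,n]$. By Borel–Cantelli, almost surely for large $n$, all of them satisfy

$$
\pi\{\hat L_n\le1/\beta\}\le n^2e^n\beta^{-\eta'n/2}.
$$

Given $h$ with $\hat L_n(h)\le1/\beta_0$, take the largest power of two $\beta\le n$ with $\hat L_n(h)\le1/\beta$. Either $\hat L_n(h)>1/(2\beta)$ or $2\beta>n$. In both cases

$$
\hat L_n(h)+\frac{2b}{\eta n}\ge\frac{c_1}\beta,\qquad c_1=\min\{\tfrac12,\,b/\eta\}.
$$

The likelihood weight of $h$ is therefore at most $(\beta/c_1)^{\eta n/2+\alpha}$. Summing over $\beta$,

$$
M_n\{\hat L_n\le1/\beta_0\}\le n^{O(1)}\big(e\,c_1^{-\eta/2}\beta_0^{-(\eta'-\eta)/2}\big)^n .
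$$

Take $\beta_0$ large enough and set $D_0=1/\beta_0$. ∎

**Proof of Theorem 6.1.** (1) Take $D_0$ from Lemma A.4. The functions $\Phi_n(\max\{D,D_0\})$ satisfy Assumption 2. Their threshold (4) is at least $\eta^\star$, and they give the original weights on $\{\hat L_n>D_0\}$.

The only kernel of risk $\sigma^2$ is $f^\star$. Let $U$ be an open neighborhood of it. Apply the proof of Theorem 5.1(1) on $\{\hat L_n>D_0\}$ and Lemma A.4 on the complement. This gives

$$
\limsup_n\tfrac1n\log M_n(U^c)<-\eta\Phi(\sigma^2).
$$

The proof of Lemma A.3(1) evaluates $\Phi_n$ only above $\sigma^2$, so it still applies. Hence $\pi_n(U)\to1$, and $\hat h_n\in U$ eventually.

Take $U=\{q:e(q)<\varepsilon\}$ with $e(x,a)=\min\{1,|a-f^\star(x)|\}$. For uniformly bounded predictors, convergence in this distance implies convergence in $L^2$. The claim for the posterior mean follows by Jensen's inequality.

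(2) By (2), Proposition 3.3(3) and Lemma A.1, there are a simple $q$ and $D>0$ with $\eta\Phi(D)+I_q(D)<\eta\Phi(\sigma^2)$. Replace $q$ by $(1-t)q+t\delta_T$, with $t$ and $T$ rational. By Proposition 3.3(4), a small fixed $t>0$ preserves the inequality for every $T$. Choose $T$ so large that the mean action exceeds $\mathbb EY+\sqrt M$.

Let $e(x,a)$ be $a$ clipped to a bounded interval containing the support of $q$. Apply Lemma A.3(2) with $h_0=f^\star$ and $U=\{q':e(q')>\mathbb EY+\sqrt M\}$. Every atom $h$ of $\mu$ then has $\mathbb Eh(X)>\mathbb EY+\sqrt M$, and so does every mixture of them. The posterior mass of $f^\star$ tends to zero. Since $L(h)\ge(\mathbb Eh(X)-\mathbb EY)^2$, all three claims follow. ∎

**Proof of Proposition 6.2.** (1) Put $\gamma=1-D/\sigma^2$. Use the channel $A=f^\star(X)+\gamma\xi+N$, where $N\sim N(0,\gamma D)$ is independent of $(X,Y)$. Its distortion is $D$, and $\mathbb E(\gamma\xi+N)^2=\gamma\sigma^2$. Consequently

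$$
\mathrm{MI}(A;Y\mid X)=\tfrac12\log\frac{\sigma^2}D-\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\gamma\xi+N\mid X)\,\big\|\,N(0,\gamma\sigma^2)\big).
$$

If the last term vanishes, dividing characteristic functions shows that $\xi$ given $X$ is almost surely $N(0,\sigma^2)$.

(2) Write $\bar s=\operatorname{ess\,sup}s(X)$. Recall Shannon's formula: the source $N(0,s)$ has rate $\frac12\log_+(s/d)$ at distortion $d$. Suppose that $\bar s<\infty$. A channel with conditional distortion $d(X)$ and $\mathbb Ed\le D$ satisfies

$$
\mathrm{MI}(A;Y\mid X)\ge\frac1{2\bar s}\,\mathbb E\Big[s\log\frac{s}{\min\{s,d\}}\Big]\ge\frac{\sigma^2}{2\bar s}\log\frac{\sigma^2}D ,
$$

by the log-sum inequality. Hence $\eta^\star\ge\sigma^2/\bar s$, which is trivial if $\bar s=\infty$.

Conversely, fix $0<\theta<\bar s$ and let $p=\mathbb P(s(X)\ge\theta)$. Use conditional distortion $(1-t)s$ on $\{s\ge\theta\}$, and output $f^\star$ elsewhere. The rate is $-\frac p2\log(1-t)$, and the distortion is at most $\sigma^2-t\theta p$. Letting $t\downarrow0$ gives $\eta^\star\le\sigma^2/\theta$. Now let $\theta\uparrow\bar s$.

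(3) Put $\beta=\eta^\star/(2\sigma^2)$. From (2) and $\log z\ge1-1/z$, we get $R(D)\ge\beta(\sigma^2-D)$ for all $D$. By (6), $\Lambda_q(\beta)\ge\beta\sigma^2$ for all $q$. For $q=(1-t)\delta_{f^\star}+t\delta_{f^\star+a}$, this reads

$$
\mathbb E\log\big(1-t+te^{2\beta a\xi-\beta a^2}\big)\le0.
$$

As in (7), it follows that $\mathbb Ee^{2\beta a\xi}\le e^{\beta a^2}$. Set $u=2\beta a$.

Finally, if $\xi$ takes finitely many values, then $R(D)$ is at most the entropy of $\xi$. The denominator in (2) diverges as $D\downarrow0$. ∎

**Proof of Corollary 6.3.** By Laplace's principle, Assumption 2 holds with $\Phi(D)=\min_v\{\frac12\log v+D/(2v)\}$. This function is strictly increasing. It is at least $\frac12\log D+\frac12$, with equality on the support of the variance prior. For a support point $v<\sigma^2$, Proposition 6.2(1) gives

$$
\Phi(\sigma^2)-\Phi(v)\ge\tfrac12\log(\sigma^2/v)>R(v).
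$$

The threshold (4) is thus below one, and Theorem 5.1(3) applies. Every neighborhood of $f^\star$ in $\mathcal K$ contains an $L^2$ ball around $f^\star$, because $L^2$ convergence implies convergence in $\mathcal K$. ∎

**Proof of Corollary 6.4.** Let $q$ put a small rational mass $t$ on each of $\pm\sigma$ and the rest on $1$. Then $m_{q,\beta}\ge t$, so $I_q(D)\le\log(1/t)$ for every $D$. Hence $\eta\Phi(D)+I_q(D)<\eta\Phi(\sigma^2)$ for small $D>0$.

The mean action of $q$ is $1-2t$. As in the proof of Theorem 6.1(2), we can make every atom of $\mu$ have mean above $1-3t$. Here $L(h)=\sigma^2+\mathbb Eh(X)^2$, so the three limiting risks are at least $\sigma^2+(1-3t)^2$. ∎

### A.5 Multiclass Classification (Section 7)

**Proof of Corollary 7.1.** If $L(q)=u$, Jensen's inequality gives $\Lambda_q(\beta)\ge-\log(1-u+ue^{-\beta})$. Hence $I_q(D)\ge\mathrm{kl}(D\|u)$ for $D\le u$. If $u>L_0$ and $F_\eta(q)\le\eta\Phi_K(L_0)$, the minimizing $D$ is at most $L_0$, so $u\le\mathcal W_K$. Theorem 4.3(1) gives the upper bound.

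For the lower bound, let $X$ be uniform on $[0,1]$, let $Y$ be a function of $X$, and let $h_0$ err on a set of mass $L_0$. The prior $\delta_{h_0}$ attains $L_0$. For $L_0<u<\mathcal W_K$, let $q$ err with probability $u$ at every input. Then $I_q(D)=\mathrm{kl}(D\|u)$ for $D\le L_0$, which is strictly less than $\mathrm{kl}(D\|\mathcal W_K)$. Lemma A.3(2) therefore applies with $U=\{L>u-\varepsilon\}$.

For $\eta\ge1$ and $L_0<u<1$, the function $\eta\Phi_K(D)+\mathrm{kl}(D\|u)$ is $(\eta-1)H(D)$ plus an affine function. It is concave on $[0,L_0]$ and exceeds $\eta\Phi_K(L_0)$ at $D=L_0$. The constraint thus holds exactly when it holds at $D=0$, that is, when

$$
-\log(1-u)\le\eta\Phi_K(L_0).
$$

The resulting value is at least $L_0$, because $\Phi_K(L_0)\ge-\log(1-L_0)$. ∎
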